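# Shift Severity Sets the Rate of Importance-Weighted Kernel Regression under Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under target shift, importance-weighted kernel ridge regression is known to converge at the no-shift rate when the *test* regression function satisfies a source condition. Target shift changes the regression function, however. We ask what happens when the source condition is known only for the *training* distribution, and we show that the severity of the shift then enters the exponent. The best worst-case excess risk over all kernels is $n^{-h/(1+h)+o(1)}$, where $h\in(0,1]$ is an explicit ratio of elliptic integrals. It equals $1$ up to a critical ratio $\Gamma$ of largest to smallest weight, and it decays like $\Gamma^{-1/2}$ as $\Gamma\to\infty$. One fixed kernel attains this rate for every shift. The lower bound holds for every continuous kernel, even when the ridge parameter and the label weights are chosen in hindsight. It needs only binary labels, a linear training regression function and dimension $d\gg\log n$. If the weights may vanish, the best rate is exactly of order $(\log n)^{-2}$, even for weights bounded by $3$. In contrast, correcting unweighted fits after training keeps the no-shift rate for every finite $\Gamma$, and a polynomial rate for $\Gamma=\infty$.

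## 1 Introduction

The distribution of outcomes often differs between the data used to fit a predictor and the population on which it is used. Under *target shift*, the label marginal changes and the law of the input given the label does not. Importance weighting (IW) corrects for this by multiplying each training loss by the likelihood ratio $w(y)$.

Gogolashvili (2022) proved that importance-weighted kernel ridge regression (IW-KRR) is minimax optimal in this setting. For $w\le W$, its squared test error is of order $(W/n)^{2r/(2r+s)}$, where $r$ and $s$ are the usual source and capacity exponents. The shift therefore appears only in the constant. The source condition behind this result is imposed on the test regression function. Under covariate shift there is a single regression function, so membership in the model does not depend on the domain. Under target shift there are two, and the one we observe is not the one that is assumed to be regular.

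This paper asks three questions about a model that is well specified for the training distribution: (i) what rate IW-KRR attains after a target shift; (ii) whether another kernel, ridge parameter or set of label weights can improve that rate; and (iii) whether any loss belongs to the problem or to the method.

1. **Shift severity in the exponent.** Suppose the training regressions have norm of order $R>1$, and let $\Gamma=\sup w/\inf w$. With a fixed enlargement of the kernel, IW-KRR has squared test error $n^{-h/(1+h)}$ up to logarithms. Here $h=1$ if $\Gamma\le(R+1)/(R-1)$, and $h$ decreases to $0$ as $\Gamma$ grows beyond that threshold.

2. **A matching lower bound for all kernels and all label weights.** No continuous kernel improves this exponent, even with oracle choices of the ridge parameter and of possibly incorrect weights.

3. **Logarithmic rates when a label disappears.** For bounded weights with $\inf w=0$, the best rate is of order $(\log n)^{-2}$.

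4. **The loss belongs to the method.** A ratio of two unweighted fits has the no-shift rate for every finite $\Gamma$. For linear models in dimension $d\asymp\log^2n$, its risk is $O(\log^2n/n)$, whereas the exponent of the best IW-KRR can be arbitrarily close to zero.

The mechanism is that the test regression function is a fractional-linear function of training regressions. This map has a pole, which approaches the range of the training score as the shift grows. An RKHS that serves all directions at once must, in effect, approximate the map on that range by a function that stays moderate on a complex disc of radius $R$. The number $h$ is the harmonic measure of the boundary of the disc, seen from the pole.

**Related work.** Rates for IW-KRR under covariate shift are given by Ma et al. (2023) and Gogolashvili et al. (2023). Under target shift, Liu and Guo (2026) extend the known-weight theory of Gogolashvili (2022) to spectral algorithms with estimated weights. They also assume that the test regression function belongs to the RKHS. Our results do not contradict these theorems. They show that this assumption is not inherited from the training distribution, and they determine the cost.

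Adjusting a fitted posterior to new class priors is classical (Elkan, 2001; Saerens et al., 2002), and Gogolashvili (2022) records its fractional-linear form for binary scores. In logistic models the adjustment only moves the intercept (Prentice and Pyke, 1979), so the model remains well specified and the effect studied here does not arise. Our post-hoc guarantee is a short consequence of known ridge bounds and serves as a benchmark.

Power-series kernels were used to learn nonlinear functions of a linear form by Shalev-Shwartz et al. (2011), and our upper bound uses the same idea. General limitations of kernel methods appear in Kamath et al. (2020) and Ghorbani et al. (2021). The closest lower bound in technique is that of Daniely et al. (2014), on approximation ratios for learning halfspaces. We follow their outline: renorm the RKHS, average over rotations, and reduce to univariate polynomials of logarithmic degree. Their renorming loses polynomial factors in the sample size, so it cannot identify a rate exponent. Our reduction loses only $n^{o(1)}$ and is uniform over ridge parameters and label weights. It uses an exchange argument from D-optimal design (Kiefer and Wolfowitz, 1960) and a telescoping identity for ridge regression (Zhdanov and Kalnishkan, 2013). The role of harmonic measure in analytic continuation is classical; see Trefethen (2020).

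**Organization.** Section 2 sets out the model. Section 3 gives the matching bounds for finite $\Gamma$, and Section 4 treats vanishing weights. Section 5 analyzes post-hoc correction. The remaining proofs are in the appendix.

## 2 Problem Setup and Preliminaries

We observe $n$ i.i.d. pairs $(x_i,y_i)$ from a distribution $\rho^{\rm tr}$ on $X\times Y$, where $Y\subset[-1,1]$. The test distribution is $d\rho^{\rm te}(x,y)=w(y)\,d\rho^{\rm tr}(x,y)$, with $w$ known. We write $f_{\rm tr}$ and $f_{\rm te}$ for the two regression functions and $\|\cdot\|_{\rm te}$ for the norm of $L^2(\rho^{\rm te}_X)$. The excess test risk of $f$ is $\|f-f_{\rm te}\|_{\rm te}^2$.

For a kernel $K$ with RKHS $\mathcal H$, label weights $v:Y\to[0,\infty)$ that are not identically zero, and $\lambda>0$, let

$$
f^{K,v}_{\lambda}=\operatorname*{arg\,min}_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n v(y_i)\big(f(x_i)-y_i\big)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
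$$

IW-KRR is the case $v=w$. Kernels are measurable and their RKHSs are separable.

**Assumption 1 (Shift severity).** The weight $w$ is nonconstant and bounded by $W$. With $w_+=\sup w$ and $w_-=\inf w$, its *severity* is

$$
a=\frac{w_+-w_-}{w_++w_-}\in(0,1].
$$

Equivalently, $\Gamma=w_+/w_-=(1+a)/(1-a)$. Putting $\bar w=(w_++w_-)/2\in[1/2,W]$, we can write

$$
w(y)=\bar w\,\big(1+a\,u(y)\big),\qquad u:Y\to[-1,1].
$$

Since $w_-\le1$, we have $w\le\Gamma$. When $a<1$ we therefore take $W=\Gamma$.

Regularity is measured in a *base kernel* $K_0$ with $\sup_xK_0(x,x)\le1$ and RKHS $\mathcal H_0$. The learner is free to use a different kernel $K$.

**Assumption 2 (Training source condition).** For some $R>1$, the training regressions

$$
p(x)=\mathbb E_{\rm tr}[u(y)\mid x],\qquad q(x)=\mathbb E_{\rm tr}\big[y\,(1+a\,u(y))\mid x\big]
$$

have versions with $\|p\|_{\mathcal H_0}\le R$ and $q=q_0+q_1$, where $q_0\in[-2,2]$ is a constant and $\|q_1\|_{\mathcal H_0}\le2R$.

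For $Y=\{-1,+1\}$ we have $u(y)=\pm y$, $p=\pm f_{\rm tr}$ and $q=f_{\rm tr}\pm a$. Assumption 2 then says exactly that $\|f_{\rm tr}\|_{\mathcal H_0}\le R$. This is the source condition with $r=1/2$, moved to the training distribution. For general labels, the assumption holds for all weights at once if $\|\mathbb E_{\rm tr}[\varphi(y)\mid\cdot\,]\|_{\mathcal H_0}\le R\|\varphi\|_\infty$ for every bounded $\varphi$.

Conditioning $d\rho^{\rm te}=w\,d\rho^{\rm tr}$ on $x$ gives

$$
d\rho^{\rm te}_X=\bar w\,(1+ap)\,d\rho^{\rm tr}_X,\qquad f_{\rm te}=\frac{q}{1+ap}. \tag{1}
$$

Almost surely $|p|\le1$, while the pole of (1) is at $p=-1/a$.

We write $\mathcal P_d(a,R)$ for the pairs $(\rho^{\rm tr},\rho^{\rm te})$ that satisfy both assumptions when $X$ is the unit sphere $\mathbb S^{d-1}$ and $K_0(x,x')=\langle x,x'\rangle$.

## 3 Main Results: Rates under a Training Source Condition

For $0<a<1$ and $R>1$, define

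$$
h=h(a,R)=\frac{\displaystyle\int_1^{\min\{1/a,\,R\}}\frac{dt}{\sqrt{(t^2-1)(R^4-t^2)}}}{\displaystyle\int_1^{R}\frac{dt}{\sqrt{(t^2-1)(R^4-t^2)}}}\in(0,1]. \tag{2}
$$

In general $f_{\rm te}\notin\mathcal H_0$, so we enlarge the kernel to

$$
K_\star(x,x')=\sum_{j\ge0}\frac{K_0(x,x')^j}{(j+1)^2}.
$$

This kernel is bounded by $2$ and does not depend on $a$, $R$ or $n$.

**Theorem 1 (IW-KRR under a training source condition).** Let Assumptions 1 and 2 hold with $a<1$, for any base kernel. For $n\ge2$ and $\lambda=n^{-1/(1+h)}$,

$$
\mathbb E\,\big\|f^{K_\star,w}_\lambda-f_{\rm te}\big\|_{\rm te}^2\le C\,n^{-\frac h{1+h}}\log^3n,
$$

where $C$ depends only on $a$ and $R$.

The proof is in Appendix C. The next theorem, proved in Appendix B, shows that the exponent cannot be improved.

**Theorem 2 (Lower bound for every kernel and all label weights).** Fix $0<a<1$ and $R>1$, and let $d=d_n$ satisfy $d/\log n\to\infty$. There is a sequence $\epsilon_n\to0$ with the following property. For all large $n$ and every continuous kernel $K$ on $\mathbb S^{d-1}$, there is a pair in $\mathcal P_d(a,R)$, with $Y=\{-1,+1\}$ and $w(y)\propto1+ay$, such that with probability at least $1/2$,

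$$
\inf_{v}\ \inf_{\lambda>0}\ \big\|f^{K,v}_\lambda-f_{\rm te}\big\|_{\rm te}^2\ \ge\ n^{-\frac h{1+h}-\epsilon_n}.
$$

The kernel need not be rotation invariant or normalized, and it may depend on $n$, $d$, $a$ and $R$. Both infima are taken after the sample is drawn. The bound therefore covers cross-validated ridge parameters, as well as estimated, clipped, tempered or overcorrected label weights. Together, the theorems give

$$
\inf_K\ \sup_{\mathcal P_d(a,R)}\ \mathbb E\ \inf_{v,\lambda}\big\|f^{K,v}_\lambda-f_{\rm te}\big\|_{\rm te}^2=n^{-\frac h{1+h}+o(1)}.
$$

**Size of the exponent.** If $\Gamma\le(R+1)/(R-1)$, then $h=1$ and the exponent is $1/2$. Above this threshold there is a simple approximation. The factor $(R^4-t^2)^{-1/2}$ in (2) increases on $[1,R]$ by a total factor of $\sqrt{1+R^{-2}}$, so

$$
h=\frac{\vartheta}{\operatorname{arccosh}R}\,\log\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1}\qquad\text{for some }\vartheta\in\big[(1+R^{-2})^{-1/2},\,1\big].
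$$

In particular, $h\asymp\Gamma^{-1/2}$ as $\Gamma\to\infty$. For $R=10$ the formula gives these values.

| $\Gamma$ | $(1,\,11/9]$ | $2$ | $9$ | $99$ |
|---|---|---|---|---|
| $h/(1+h)$ | $0.50$ | $0.37$ | $0.19$ | $0.06$ |

For example, $\Gamma=9$ corresponds to moving from balanced classes to a 90/10 split.

**Remark (Small shifts).** Take $d\asymp\log^2n$. Without shift, ridge regression with the linear kernel has risk $O(d/n)=n^{-1+o(1)}$. By Theorem 2, every fixed nonzero shift lowers the best exponent to at most $1/2$. Low capacity of the training model does not protect IW-KRR.

**Remark (Covariate shift).** Under covariate shift with bounded weights, $f_{\rm te}=f_{\rm tr}$. If $\|f_{\rm tr}\|_{\mathcal H_0}\le R$, Lemma 6 below gives IW-KRR with kernel $K_0$ the rate $n^{-1/2}$ at every severity. When regularity is assumed in the training domain, target shift is thus the more harmful of the two for IW-KRR.

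**Remark (Other base kernels).** On the sphere, $e^{-\|x-x'\|^2/2}=e^{-1}e^{\langle x,x'\rangle}$. The distributions of Theorem 2 therefore also satisfy Assumption 2 for this Gaussian kernel, with radius $\sqrt e\,R$. The phenomenon persists for universal base kernels.

## 4 Vanishing Weights: Logarithmic Rates

An upper bound $w\le W$ does not make $\Gamma$ finite. It allows $a=1$, which occurs whenever a label seen in training is absent at test time.

**Theorem 3 (Vanishing weights).** Let $a=1$, and fix $R>1$ and $W\ge3$.

(i) Under Assumptions 1 and 2, for any base kernel, $n\ge2$ and $\lambda=n^{-1/2}$,
$$
\mathbb E\,\big\|f^{K_\star,w}_\lambda-f_{\rm te}\big\|_{\rm te}^2\le\frac{C(R,W)}{\log^2n}.
$$

(ii) Let $d/\log n\to\infty$. For all large $n$ and every continuous kernel $K$ on $\mathbb S^{d-1}$, there is a pair in $\mathcal P_d(1,R)$ with three labels and $w\le3$ such that, with probability at least $1/2$,
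$$
\inf_v\ \inf_{\lambda>0}\ \big\|f^{K,v}_\lambda-f_{\rm te}\big\|_{\rm te}^2\ge\frac{c(R)}{\log^2n}.
$$

See Appendices B and C for the proof. In part (ii), the three training class probabilities are affine in $x$, and the test distribution is obtained by deleting one class. For such problems the sample size needed by the best IW-KRR to reach excess risk $\varepsilon$ grows like $\exp(\Theta(\varepsilon^{-1/2}))$.

## 5 Post-hoc Correction under Target Shift

Identity (1) suggests fitting first and dividing afterwards. Let $\hat p$ and $\hat q$ be the *unweighted* ridge estimators with kernel $1+K_0$ and parameter $\lambda$, fitted to the responses $u(y_i)$ and $y_i(1+au(y_i))$. Where $1+a\hat p>0$, let $\hat f$ be $\hat q/(1+a\hat p)$ clipped to $[-1,1]$. Elsewhere let $\hat f=0$. Write $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$, where $T$ is the covariance operator of $1+K_0$ under $\rho^{\rm tr}_X$.

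**Theorem 4 (Post-hoc correction).** Let Assumptions 1 and 2 hold, let $\lambda\ge1/n$, and put $\varepsilon=\lambda R^2+\mathcal N(\lambda)/n$. For an absolute constant $C$,

$$
\mathbb E\,\|\hat f-f_{\rm te}\|_{\rm te}^2\le CW\min\Big\{\frac{\varepsilon}{1-a},\ \sqrt\varepsilon\Big\}.
$$

*Proof.* We use Theorem 1 of Mourtada and Rosasco (2022), in the Hilbert-space form noted there. For a kernel bounded by $\kappa$, a regression function $f^*$ in its RKHS and conditional variance at most $\sigma^2$, ridge regression has expected excess risk at most

$$
\Big(1+\frac\kappa{\lambda n}\Big)^2\lambda\|f^*\|^2+\Big(1+\frac\kappa{\lambda n}\Big)\frac{\sigma^2\mathcal N(\lambda)}n .
$$

Hence $D=|\hat p-p|+|\hat q-q|$ satisfies $\mathbb E\int D^2\,d\rho^{\rm tr}_X\le C\varepsilon$.

We claim that $(1+ap)|\hat f-f_{\rm te}|\le D$. If $1+a\hat p\le0$, the left side is at most $1+ap\le|\hat p-p|$. If $1+a\hat p>0$ and $\hat f>f_{\rm te}$, then $\hat f>-1$, so $(1+a\hat p)\hat f\le\hat q$. It follows that $(1+ap)\hat f-q\le D$. The case $\hat f<f_{\rm te}$ is symmetric.

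Therefore $(1+ap)(\hat f-f_{\rm te})^2\le\min\{D^2/(1-a),\,2D\}$. Integrating and using (1) gives the result. ∎

For $a<1$ and $\mathcal N(\lambda)\lesssim\lambda^{-s}$, this is the no-shift rate $n^{-1/(1+s)}$. On $\mathcal P_d(a,R)$ we have $\mathcal N(\lambda)\le\min\{2/\lambda,\,d+1\}$. For $d\gg\log n$, the worst-case excess risks compare as follows.

| Shift | Best IW-KRR over all kernels | Post-hoc correction (upper bound) |
|---|---|---|
| $1<\Gamma\le\frac{R+1}{R-1}$ | $n^{-1/2+o(1)}$ | $\min\{d/n,\ n^{-1/2}\}$ |
| $\frac{R+1}{R-1}<\Gamma<\infty$ | $n^{-h/(1+h)+o(1)}$ | $\min\{d/n,\ n^{-1/2}\}$ |
| $\Gamma=\infty$, $w\le3$ | $(\log n)^{-2}$ | $\min\{\sqrt{d/n},\ n^{-1/4}\}$ |

## 6 Conclusion

Target shift does not preserve the source condition, and a change of kernel cannot in general repair it. When regularity is assumed for the training distribution, the optimal exponent of IW-KRR is an explicit function of the shift severity, and the rate becomes logarithmic once the weights may vanish. Post-hoc correction does better because it performs the division in (1) exactly, whereas IW-KRR must approximate it within a linear space.

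The lower bounds are worst-case statements. The hard distribution depends on $n$ and on the kernel, and the dimension must grow faster than $\log n$. They concern squared error and the unclipped estimator, and they do not cover kernels learned from the data. The exponent in the boundary regime $d\asymp\log n$ remains open.

# Appendix

Appendix A contains standard tools. Appendix B proves the lower bounds and Appendix C the upper bounds.

## A Auxiliary Results

**Lemma 5 (One-point update).** On a Hilbert space, let $J(f)=J(f_0)+\|f-f_0\|^2$. Let $\phi$ be a linear functional with squared norm $s<\infty$, and let $c\in\mathbb R$. The minimizer $f_1$ of $J(f)+(c-\phi(f))^2$ satisfies

$$
c-\phi(f_0)=(1+s)\big(c-\phi(f_1)\big),
$$

and the minimum equals $J(f_0)+(1+s)(c-\phi(f_1))^2$.

*Proof.* Identify $\phi$ with its representer. Stationarity gives $f_1-f_0=(c-\phi(f_1))\phi$, and both claims follow. ∎

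The next bound is a weighted form of the leave-one-out argument of Zhang (2003).

**Lemma 6 (Risk bound).** Let $w=d\rho^{\rm te}/d\rho^{\rm tr}\le W$, where $w$ may depend on both $x$ and $y$. Let $K(x,x)\le2$ and $\beta=2W/(n\lambda)$. For every $f\in\mathcal H$,

$$
\mathbb E\|f^{K,w}_\lambda-f_{\rm te}\|_{\rm te}^2\le(1+\beta)^2\big(\|f-f_{\rm te}\|_{\rm te}^2+\lambda\|f\|_{\mathcal H}^2\big)+\beta(2+\beta).
$$

*Proof.* Draw $n+1$ samples, with weights $w_i$. Let $\tilde f$ minimize $\sum_iw_i(f(x_i)-y_i)^2+n\lambda\|f\|_{\mathcal H}^2$, and let $f^{(i)}$ be the minimizer with term $i$ omitted. Lemma 5 with $\phi(f)=\sqrt{w_i}f(x_i)$ and $s\le\beta$ gives

$$
w_i\big(f^{(i)}(x_i)-y_i\big)^2\le(1+\beta)^2\,w_i\big(\tilde f(x_i)-y_i\big)^2 .
$$

Average over $i$, use the minimality of $\tilde f$, and take expectations. The test risk $\mathcal R$ then satisfies $\mathbb E\mathcal R(f_\lambda^{K,w})\le(1+\beta)^2(\mathcal R(f)+\lambda\|f\|_{\mathcal H}^2)$. Subtract $\mathcal R(f_{\rm te})$, which is at most $1$. ∎

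The following construction is a classical elliptic analogue of the Chebyshev polynomials.

**Lemma 7 (The slit disc).** Suppose $1<1/a<R$, and let $h$ be as in (2).

(a) Every polynomial $D$ satisfies $|D(-1/a)|\le\big(\max_{[-1,1]}|D|\big)^{1-h}\big(\max_{|z|=R}|D|\big)^h$.

(b) There is $V=V(R)>0$ such that, for each integer $k\ge1$, there is a function $C_k$, holomorphic on $|z|<R^2$ and real on the real axis, with
$$
\max_{[-1,1]}|C_k|\le1,\qquad|C_k(-1/a)|=\cosh(khV),\qquad\max_{|z|=R}\big(|C_k|+|C_k'|\big)\le C(R)\,k\,e^{kV}.
$$

*Proof.* On the simply connected domain $\{s:|\cosh s|<R^2\}$, define

$$
\Psi(s)=c_R\int_0^s(R^4-\cosh^2\zeta)^{-1/2}\,d\zeta ,
$$

using the principal root, with $c_R>0$ chosen so that $\Psi(i\pi)=i\pi$. Then $\Psi$ is odd, it is imaginary on the imaginary axis, and $\Psi(s+i\pi)=\Psi(s)+i\pi$.

For $z=\cosh s$ with $\operatorname{Re}s\ge0$, put $\mathcal U(z)=\operatorname{Re}\Psi(s)$. This function is continuous and even on $|z|<R^2$. It vanishes on $[-1,1]$ and is harmonic elsewhere. Moreover,

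$$
(d\Psi/dz)^2=\frac{c_R^2}{(z^2-1)(R^4-z^2)} .
$$

On $|z|=R$ the denominator equals $z^2|z^2-1|^2$, so $d\Psi$ is imaginary along that circle. Thus $\mathcal U$ equals the constant $V=\mathcal U(R)>0$ there. By (2), $\mathcal U(-1/a)=\mathcal U(1/a)=hV$.

Let $M_0$ and $M_1$ be the two maxima in (a). On the slit disc, the subharmonic function $\log|D|$ is at most $(1-\mathcal U/V)\log M_0+(\mathcal U/V)\log M_1$, by the maximum principle. This proves (a).

For (b), the function $\cosh(k\Psi(s))$ is even and $2\pi i$-periodic. It therefore equals $C_k(\cosh s)$ for a holomorphic $C_k$. The stated properties follow from those of $\Psi$ and from $C_k'=k\sinh(k\Psi)\,d\Psi/dz$. ∎

**Polynomials.** Let $\sigma_0$ be the uniform probability measure on $[-1,1]$. A polynomial $F$ of degree at most $k$ satisfies

$$
\max_{[-1,1]}|F|\le(k+1)^2\|F\|_{L^1(\sigma_0)},\qquad|F(z)|\le(2|z|+1)^k\max_{[-1,1]}|F|,\qquad\max_{[-1,1]}|F'|\le k^2\max_{[-1,1]}|F| . \tag{3}
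$$

The first bound follows from the Legendre expansion. The other two are the Bernstein–Walsh and Markov inequalities.

**The sphere.** We use the following facts; for the last two, see Atkinson and Han (2012, Chapter 2).

- A coordinate $Z$ of a uniform point of $\mathbb S^{d-1}$ satisfies $\mathbb Ee^{\gamma Z}\le e^{\gamma^2/(2d)}$. Hence $\mathbb P(|Z|>t)\le2e^{-dt^2/2}$.
- Let $(\theta,x)$ be a uniformly random pair of unit vectors with $\langle\theta,x\rangle=s$. If $\varphi,\chi\in L^2(\mathbb S^{d-1})$ have spherical harmonic components $\varphi^{(j)},\chi^{(j)}$, the Funk–Hecke formula gives
$$
\mathbb E[\varphi(\theta)\chi(x)]=\sum_{j\ge0}L_j(s)\,\langle\varphi^{(j)},\chi^{(j)}\rangle . \tag{4}
$$
Here $L_j$ is the Gegenbauer polynomial of degree $j$, normalized by $L_j(1)=1$.
- For $d\ge3$ and $Z'$ a coordinate of a uniform point of $\mathbb S^{d-2}$,
$$
L_j(s)=\mathbb E\big(s+i\sqrt{1-s^2}\,Z'\big)^j . \tag{5}
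$$

## B Lower Bounds: Proofs of Theorems 2 and 3(ii)

Fix a continuous kernel $K$ on $\mathbb S^{d-1}$. The constants $c,C$, all $o(1)$ terms and the meaning of "large $n$" are independent of $K$. Set

$$
m=\lfloor n^{1/(1+h)}\rfloor\ \text{ for Theorem 2},\qquad m=\lfloor n/\log^2n\rfloor\ \text{ for Theorem 3(ii)},
$$

and

$$
\kappa=\sqrt{\tfrac12(1+R^{-2})},\qquad j_1=\Big\lceil\frac{4\log m}{\log(1/\kappa)}\Big\rceil,\qquad\eta=R\sqrt{\frac{10\log m}d},\qquad j_0=\Big\lceil\frac{4\log m}{\log(1/(2\eta))}\Big\rceil .
$$

Then $\eta\to0$ and $j_0=o(\log m)$. We take $n$ large enough that $\eta\le1/4$ and $j_0\le j_1$.

**Construction of the distributions.** For a unit vector $\theta$, the training law $\rho(y\mid t)$ of the label depends on $x$ only through $t=R\langle\theta,x\rangle$. The input marginal will be finitely supported on points with $t$ in an interval $I$.

*Model A (Theorem 2).* Let $I=[-1,1]$, $\rho(\pm1\mid t)=(1\pm t)/2$ and $w\propto1+ay$. Then $p=t$ and $q=t+a$, so $f_{\rm te}=g(t)$ with

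$$
g(t)=\frac{t+a}{1+at}.
$$

*Model B (Theorem 3).* Let $\delta=1/(16j_1^2)$, $I=[-1+\delta,1-\delta]$ and $Y=\{-\frac12,\frac12,1\}$. Put $\rho(\pm\frac12\mid t)=(1+t\pm\delta)/4$, $\rho(1\mid t)=(1-t)/2$ and $w\propto\mathbf 1\{y\ne1\}$. Then $p=t$ and $q=\delta/2$, so $f_{\rm te}=g(t)$ with

$$
g(t)=\frac{\delta}{2(1+t)}.
$$

Both models satisfy Assumption 2. In both, $g$ is holomorphic on the disc $|z|\le1/2$, and $|g|\le1$ on that disc and on $I$. Also,

$$
\rho(y\mid t)\,(y-g(t))^2\ge c\qquad\text{for all }y\in Y\text{ and }|t|\le1/4. \tag{6}
$$

Write $g_\theta(x)=g(R\langle\theta,x\rangle)$.

### Step 1: A design adapted to the kernel

**Lemma 8.** There are $\tau\ge0$ and points $z_i$, indexed by $S=\{1,\dots,18m\}$ and not necessarily distinct, such that:

(a) for all $f\in\mathcal H$ and all $x$, we have $f(x)^2\le\|f\|_*^2:=\sum_{i\in S}f(z_i)^2+\tau\|f\|_{\mathcal H}^2$;

(b) if $\tau>0$, the Gram matrix of these points has at least $3m$ eigenvalues that are at least $\tau/3$.

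*Proof.* Put $N=9m$. For $\tau>0$, let $\mathsf d(\tau)$ be the maximum of $\operatorname{Tr}[G(G+\tau)^{-1}]$ over Gram matrices $G$ of $N$ points. By compactness, $\mathsf d$ is continuous and tends to $0$ as $\tau\to\infty$.

Suppose $\mathsf d(\tau)\le N/2$, and let $z_1,\dots,z_N$ maximize $\det(\mathrm{Id}+G/\tau)$. Define

$$
A=\tau+\sum_iK_{z_i}\otimes K_{z_i},\qquad A_i=A-K_{z_i}\otimes K_{z_i},\qquad s_i=\langle K_{z_i},A_i^{-1}K_{z_i}\rangle .
$$

Since $\sum_is_i/(1+s_i)=\operatorname{Tr}[G(G+\tau)^{-1}]\le N/2$, some $s_i$ is at most $1$. Replacing this $z_i$ by $x$ multiplies the determinant by $(1+\langle K_x,A_i^{-1}K_x\rangle)/(1+s_i)$. Maximality therefore gives $\langle K_x,A^{-1}K_x\rangle\le\langle K_x,A_i^{-1}K_x\rangle\le1$. By Cauchy–Schwarz, $f(x)^2\le\langle f,Af\rangle$, so these $N$ points already satisfy (a).

If $\mathsf d(\tau)=N/2$ for some $\tau>0$, append $N$ points that attain $\mathsf d(\tau)$. An eigenvalue below $\tau/3$ contributes less than $1/4$ to the trace, and any other contributes at most $1$. Hence the appended block has at least $N/3$ eigenvalues that are at least $\tau/3$. Interlacing gives (b).

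Otherwise $\mathsf d(\tau)<N/2$ for all $\tau>0$. A subsequential limit of the determinant maximizers as $\tau\downarrow0$ then satisfies (a) with $\tau=0$. List each of its points twice. ∎

In either case $\|\cdot\|_*$ is a Hilbert norm on $\mathcal H$. When $\tau=0$, (a) forces $\mathcal H$ to be finite-dimensional.

Call $\theta$ *good* if $|R\langle\theta,z_i\rangle|\le\eta$ for all $i\in S$. A uniform $\theta$ fails to be good with probability at most $36m^{-4}$.

A *configuration* consists of a good $\theta$ and a list $z_1,\dots,z_\ell$. The list is the design followed by at most $m$ further points with $R\langle\theta,z_i\rangle\in I$, so $18m\le\ell\le19m$. The *residual* of the configuration is the vector $r=(g_\theta(z_i)-f(z_i))_{i\le\ell}$, where $f$ minimizes the noiseless objective

$$
J(f)=\sum_{i\le\ell}\big(g_\theta(z_i)-f(z_i)\big)^2+\tau\|f\|_{\mathcal H}^2 . \tag{7}
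$$

Let $\Delta$ be the supremum of $\|r\|$ over all configurations. Comparing with $f=0$ shows that $\Delta^2\le19m$.

### Step 2: Small residuals yield a univariate approximation

**Lemma 9.** For every probability measure $\sigma$ on $I$, there are polynomials $Q$ and $H$, of degrees at most $j_0$ and $j_1$ respectively, such that

$$
\max_{|z|\le R}|H(z)|\le m^{o(1)}\Delta,\qquad\|g-Q-H\|_{L^1(\sigma)}\le\frac{2\Delta}{\sqrt m}+Cm^{-3}.
$$

*Proof.* Let $\sigma_\theta$ be the law of $x$ when $t\sim\sigma$ and $x$ is uniform on $\{R\langle\theta,x\rangle=t\}$.

*Adding points one at a time.* Fix a good $\theta$ and draw $x_1,\dots,x_m$ independently from $\sigma_\theta$. Let $J_k$ be the objective (7) for the design followed by $x_1,\dots,x_k$. Let $f_k$ be its minimizer, and put $e_k=g_\theta-f_k$. By exchangeability,

$$
\mathbb E\,e_k(x_k)^2=\frac1k\,\mathbb E\sum_{i\le k}e_k(x_i)^2\le\frac{\Delta^2}k .
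$$

The quadratic part of $J_{k-1}$ dominates $\|\cdot\|_*^2$. By Lemma 8(a), Lemma 5 therefore applies with $s\le1$, and gives

$$
|e_{k-1}(x_k)|\le2|e_k(x_k)|,\qquad J_k(f_k)-J_{k-1}(f_{k-1})\le2e_k(x_k)^2 .
$$

We also have $\|f_{m-1}-f_0\|_*^2=J_0(f_{m-1})-J_0(f_0)\le J_{m-1}(f_{m-1})-J_0(f_0)$. Put $b_\theta=\mathbb E(f_{m-1}-f_0)$. Summing the increments and using Jensen's inequality, we obtain

$$
\|b_\theta\|_*\le B:=\Delta\sqrt{2(1+\log m)},\qquad\|g_\theta-f_0-b_\theta\|_{L^2(\sigma_\theta)}^2\le\mathbb E\,e_{m-1}(x_m)^2\le\frac{4\Delta^2}m . \tag{8}
$$

Set $b_\theta=0$ when $\theta$ is not good.

*The initial fit has low degree in $\theta$.* We have $f_0=\mathcal A\big((g_\theta(z_i))_{i\in S}\big)$, where the ridge map $\mathcal A:\mathbb R^S\to\mathcal H$ is linear and does not depend on $\theta$. Its normal equation gives $\|\mathcal Ay\|_*^2=\sum_{i\in S}y_i(\mathcal Ay)(z_i)$. Hence $\|\mathcal Ay\|_\infty\le\|\mathcal Ay\|_*\le\|y\|$.

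Let $\tilde g$ be the Taylor polynomial of $g$ at $0$ of degree $j_0$. By Cauchy's estimate, the $j$th Taylor coefficient is at most $2^j$ in absolute value. Thus $|g-\tilde g|\le(2\eta)^{j_0}\le m^{-4}$ on $[-\eta,\eta]$, and $|\tilde g|\le m^{o(1)}$ on $[-R,R]$. For every $\theta$, define

$$
\tilde f_\theta=\mathcal A\big((\tilde g(R\langle\theta,z_i\rangle))_{i\in S}\big).
$$

For fixed $x$, the value $\tilde f_\theta(x)$ is a polynomial in $\theta$ of degree at most $j_0$. We have $\|\tilde f_\theta\|_\infty\le m^{1/2+o(1)}$ for all $\theta$, and $\|\tilde f_\theta-f_0\|_\infty\le Cm^{-7/2}$ for good $\theta$. Combining this with (8) and the probability that $\theta$ is not good,

$$
\mathbb E_\theta\|g_\theta-\tilde f_\theta-b_\theta\|_{L^1(\sigma_\theta)}\le\frac{2\Delta}{\sqrt m}+Cm^{-3}. \tag{9}
$$

*Averaging over rotations.* Let $\mathbb E_t$ denote expectation over a uniform pair $(\theta,x)$ with $R\langle\theta,x\rangle=t$, and put $s=t/R$. Given $x$, we can write $\theta=sx+\sqrt{1-s^2}\,x'$, where $x'$ is a uniform unit vector orthogonal to $x$. Terms that are odd in $x'$ average to zero. Hence $Q(t)=\mathbb E_t\tilde f_\theta(x)$ is a polynomial of degree at most $j_0$.

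Expand $b_\theta=\sum_l\varphi_l(\theta)\chi_l$ in an orthonormal basis of $(\mathcal H,\|\cdot\|_*)$. Then $\sum_l\varphi_l(\theta)^2\le B^2$, and $\sum_l\chi_l(x)^2\le1$ by Lemma 8(a). By (4) and Cauchy–Schwarz,

$$
\mathbb E_t\,b_\theta(x)=\sum_{j\ge0}c_jL_j(t/R),\qquad\sum_j|c_j|\le\sum_{j,l}\|\varphi_l^{(j)}\|\,\|\chi_l^{(j)}\|\le B .
$$

By Jensen's inequality, the $L^1(\sigma)$ norm of $g-Q-\sum_jc_jL_j(\cdot/R)$ is at most the right side of (9).

*Truncation.* Let $H(z)=\sum_{j\le j_1}c_jL_j(z/R)$. For real $|s|\le1/R$, the quantity raised to the power $j$ in (5) has modulus at most $1$, and at most $\kappa$ when $Z'^2\le1/2$. So for $j>j_1$,

$$
|L_j(s)|\le\kappa^j+2e^{-(d-1)/4}\le3m^{-4}.
$$

The discarded terms thus contribute at most $3Bm^{-4}\le Cm^{-3}$ on $I$. For complex $|s|\le1$ and $j\le j_1$, (5) gives

$$
|L_j(s)|\le\mathbb E\,e^{\sqrt2\,j|Z'|}\le2e^{j_1^2/(d-1)}=m^{o(1)},
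$$

because $d/\log m\to\infty$. This proves the bound on $H$. ∎

### Step 3: Some configuration has a large residual

**Lemma 10.** In Model A, $\Delta^2\ge m^{1-h-o(1)}$. In Model B, $\Delta^2\ge cm$.

*Proof.* *Model A.* Apply Lemma 9 with $\sigma=\sigma_0$. For a polynomial $F$, let $D_F(z)=(1+az)F(z)-(z+a)$. Then $|D_F|\le2|F-g|$ on $[-1,1]$, and $D_F(-1/a)=1/a-a>0$.

Suppose $aR\le1$, so that $h=1$. We have $\|g-Q\|_{L^1(\sigma_0)}\le m^{o(1)}\Delta+Cm^{-3}$. Since $D_Q$ has degree $o(\log m)$, (3) gives

$$
1/a-a\le m^{o(1)}(\Delta+m^{-3}).
$$

Hence $\Delta\ge m^{-o(1)}$.

Suppose $aR>1$, and let $F=Q+H$. Since $\|Q\|_{L^1(\sigma_0)}\le m^{o(1)}(1+\Delta)$ and $j_0=o(\log m)$, (3) shows that $|Q|\le m^{o(1)}(1+\Delta)$ on $|z|\le R$. The same bound then holds for $|D_F|$. On $[-1,1]$, the first inequality of (3) gives $|D_F|\le m^{o(1)}(1+\Delta)/\sqrt m$. By Lemma 7(a),

$$
1/a-a\le m^{o(1)}(1+\Delta)\,m^{-(1-h)/2}.
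$$

As $h<1$, the claim follows.

*Model B.* Suppose a polynomial $F$ of degree at most $j_1$ satisfies $|F-g|\le1/16$ on $I$. Then $|F|\le9/16$ on $I$, and Markov's inequality gives $|F'|\le j_1^2$ there. But $g(-1+\delta)=1/2$ and $g(-1+2\delta)=1/4$, so $|F'|\ge1/(8\delta)=2j_1^2$ somewhere. Hence no such $F$ exists.

By the Hahn–Banach theorem, there is a signed measure $\nu$ on $I$, of total variation $1$, that annihilates all polynomials of degree at most $j_1$ and has $\int g\,d\nu\ge1/16$. Lemma 9 with $\sigma=|\nu|$ gives $1/16\le2\Delta/\sqrt m+Cm^{-3}$. ∎

### Step 4: From the residual to the estimator

Fix a configuration with $\|r\|\ge\Delta/2$. Let $G$ be its $\ell\times\ell$ Gram matrix, and put $t_i=R\langle\theta,z_i\rangle$ and $\mathbf g=(g(t_i))_i$. A training example is generated by drawing an index $i$ with probability $\pi_i$, setting $x=z_i$, and drawing $y\sim\rho(\cdot\mid t_i)$. The masses $\pi_i\in[1/(2\ell),2/\ell]$ are specified below.

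For given $v$ and $\lambda$, write $\hat f=f_\lambda^{K,v}$ and $e=(g(t_i)-\hat f(z_i))_i$. Rescaling $v$ and $\lambda$ together, we may assume $\max v=1$. By (1),

$$
\|\hat f-f_{\rm te}\|_{\rm te}^2\ge\frac1{4\ell}\sum_i(1+at_i)\,e_i^2 . \tag{10}
$$

If $\tau=0$, take $\pi$ uniform. Then $\|r\|\le\|e\|$ by (7), which is all that Step 5 needs. For the rest of this step assume $\tau>0$.

*A subspace in which the kernel fits noise.* Consider vectors $\beta\in\mathbb R^\ell$ supported on $S$ that satisfy three conditions:

- $\beta_S$ lies in the span of the eigenvectors of $G_{SS}$ with eigenvalues at least $\tau/3$;
- $G\beta$ vanishes outside $S$;
- $\beta^\top\mathbf g=0$.

Let $U$ be the space of the vectors $G\beta$, and let $P_U$ be the orthogonal projection onto it. Every such $\beta$ has $\|\beta\|\le3\|G\beta\|/\tau$. By Lemma 8(b), $\dim U\ge2m-1$.

*Choice of the masses.* In Model B take $\pi$ uniform. In Model A let $\omega_i=(1-t_i^2)/(1+at_i)$. Then $0\le\omega_i\le2$ for all $i$, and $\omega_i\ge3/4$ on $S$. If the $\mu_i$ are independent and uniform on $\{1,2\}$, then

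$$
\mathbb E\|P_U(\mu_i\omega_i)_i\|^2\ge\tfrac14\sum_i(P_U)_{ii}\,\omega_i^2\ge c\ell .
$$

Fix a realization that attains this bound and take $\pi_i\propto\mu_i$. Then

$$
\|(\pi_i\omega_i)_i\|\le C\,\|P_U(\pi_i\omega_i)_i\| . \tag{11}
$$

*An event that does not depend on $v$ or $\lambda$.* Let $n_{iy}$ count the samples with index $i$ and label $y$. Put

$$
\xi^y=\big(n_{iy}(y-g(t_i))\big)_i,\qquad\xi(v)=\sum_yv(y)\,\xi^y,\qquad\bar\xi(v)=\sum_yv(y)\,\mathbb E\xi^y .
$$

We claim that for large $n$, with probability at least $1/2$, the following hold for all $v\ge0$ with $\max v=1$:

$$
\max_i\sum_yn_{iy}\le\frac{4n}\ell,\qquad\|\xi(v)-\bar\xi(v)\|\le7\sqrt n,\qquad\|P_U\xi(v)\|\ge c\sqrt n . \tag{12}
$$

By Chernoff's bound, the first inequality fails with probability at most $\ell e^{-2n/(3\ell)}$, which tends to $0$. Next, $\sum_y\mathbb E\|\xi^y-\mathbb E\xi^y\|^2\le4n$. By Markov's inequality and Cauchy–Schwarz, the second fails with probability at most $1/4$.

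For the third, let $\Pi$ project onto the vectors of $U$ that are orthogonal to every $\mathbb E\xi^y$. Its rank is at least $m$, and $\Pi_{ii}=0$ outside $S$. Each $\Pi\xi^y$ is a sum of $n$ i.i.d. centered vectors of norm at most $2$. Consider the matrix $M_{yy'}=n^{-1}\langle\Pi\xi^y,\Pi\xi^{y'}\rangle$. Its expectation is diagonal, and by (6),

$$
\mathbb EM_{yy}=\sum_i\pi_i\,\Pi_{ii}\,\rho(y\mid t_i)\,(y-g(t_i))^2\ge c .
$$

Expand $nM_{yy'}$ as a double sum over samples. The $n$ diagonal terms are independent and bounded by $4$. Off-diagonal terms from different unordered pairs are uncorrelated, and each has second moment at most $16\sum_{i,i'}\pi_i\pi_{i'}\Pi_{ii'}^2\le64/\ell$. Hence $\operatorname{Var}M_{yy'}=O(1/n+1/\ell)$. With probability tending to $1$, the smallest eigenvalue of $M$ is therefore at least $c/2$. Since $\|P_U\xi(v)\|^2\ge n\,v^\top Mv$, this proves (12).

*The normal equation.* Work on the event (12). Stationarity gives $\hat f=\sum_i\alpha_iK_{z_i}$, where

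$$
G\alpha=\mathbf g-e,\qquad n\lambda\,\alpha=\xi(v)+\Omega e,\qquad\Omega=\operatorname{diag}\Big(\sum_yv(y)\,n_{iy}\Big), \tag{13}
$$

and $\|\Omega\|\le4n/\ell$. For $G\beta\in U$ we have $(G\beta)^\top\alpha=\beta^\top(\mathbf g-e)=-\beta^\top e$. Therefore

$$
(G\beta)^\top\xi(v)=-n\lambda\,\beta^\top e-(G\beta)^\top\Omega e .
$$

Both $\beta$ and $G\beta$ are supported on $S$, so

$$
\|P_U\xi(v)\|\le\Big(\frac{3n\lambda}\tau+\frac{4n}\ell\Big)\|e_S\| . \tag{14}
$$

Recall that $1+at_i\ge3/4$ on $S$. For any constant $A_0\ge1$, (10), (12) and (14) give

$$
\lambda\le\frac{A_0\tau}\ell\quad\Longrightarrow\quad\|\hat f-f_{\rm te}\|_{\rm te}^2\ge\frac c{A_0^2}\cdot\frac mn . \tag{15}
$$

### Step 5: Assembling the bounds

*Theorem 2.* Take $A_0=1$. By (15) it remains to treat $\lambda>\tau/\ell$, where we show that $\|r\|\le C\|e\|$. This is already known when $\tau=0$, so let $\tau>0$.

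In Model A, $\rho(\pm1\mid t_i)(\pm1-g(t_i))=\pm\frac12(1\mp a)\,\omega_i$. Thus $\bar\xi(v)$ is a scalar multiple of $(\pi_i\omega_i)_i$. By (11) and (12),

$$
\|\xi(v)\|\le C\|P_U\bar\xi(v)\|+7\sqrt n\le C\|P_U\xi(v)\|+C\sqrt n\le C\|P_U\xi(v)\| .
$$

Insert this and (14) into (13). Since $\lambda>\tau/\ell$, we get $\tau\|\alpha\|\le C\|e\|$. Now

$$
r=\tau(G+\tau)^{-1}\mathbf g=\tau(G+\tau)^{-1}(G\alpha+e),
$$

so $\|r\|\le\tau\|\alpha\|+\|e\|\le C\|e\|$.

Combine this with (10), (15) and Lemma 10. With probability at least $1/2$, for all $v$ and $\lambda$,

$$
\|\hat f-f_{\rm te}\|_{\rm te}^2\ge c\min\Big\{\frac mn,\ \frac{\Delta^2}m\Big\}\ge n^{-\frac h{1+h}-o(1)} .\qquad∎
$$

*Theorem 3(ii).* The design carries mass at least $18/19$, so $\rho^{\rm tr}(y\ne1)\ge\frac{18}{19}\cdot\frac38>\frac13$. Hence $w\le3$.

By Lemma 10, $\|r\|^2\ge c_1\ell$ for a constant $c_1\in(0,1]$. Take $A_0=2/c_1$. Comparing the empirical objective with its value at $0$ gives $\lambda\|\hat f\|_{\mathcal H}^2\le1$. If $\lambda>A_0\tau/\ell$, then by (7),

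$$
c_1\ell\le\|r\|^2\le J(\hat f)=\|e\|^2+\tau\|\hat f\|_{\mathcal H}^2\le\|e\|^2+\frac{c_1\ell}2 .
$$

Since $1+t_i\ge\delta$, (10) shows that the excess risk is at least $c_1\delta/8$. For the remaining $\lambda$, (15) applies. Both $\delta$ and $m/n$ are of order $(\log n)^{-2}$. ∎

## C Upper Bounds: Proofs of Theorems 1 and 3(i)

### Step 1: Reduction to one variable

Let $\mathcal E$ be holomorphic in a neighborhood of $|z|\le R$ and real on the real axis. Suppose that

$$
P(z)=\frac{1-\mathcal E(z)}{1+az}=\sum_{j\ge0}\gamma_j(z/R)^j
$$

is holomorphic there too, and put $\mathsf N(P)^2=\sum_j(j+1)^2\gamma_j^2$. By Parseval's identity, $\mathsf N(P)\le\max_{|z|=R}|(zP)'|$.

Consider $f=q\cdot P(p)$. The function $(p/R)^j$ has norm at most $1$ in the RKHS of $K_0^j$. The function $q_1(p/R)^j$ has norm at most $2R$ in the RKHS of $K_0^{j+1}$. By the formula for the norm of a sum of kernels, $f$ lies in the RKHS of $K_\star$, with norm at most $(2+4R)\,\mathsf N(P)$.

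By (1), $f_{\rm te}-f=f_{\rm te}\,\mathcal E(p)$, and $|f_{\rm te}|\le1$. For $\lambda\ge1/n$, Lemma 6 therefore gives

$$
\mathbb E\|f_\lambda^{K_\star,w}-f_{\rm te}\|_{\rm te}^2\le C(R,W)\Big(\max_{|t|\le1}(1+at)\,\mathcal E(t)^2+\lambda\,\mathsf N(P)^2+\frac1{n\lambda}\Big). \tag{16}
$$

### Step 2: Theorem 1 when $aR\le1$

Take $\mathcal E(z)=(-az)^k$ with $k=\lceil\log n/\log(1/a)\rceil$. Then $P(z)=\sum_{j<k}(-az)^j$, so $\mathsf N(P)^2\le k^3$. Also $|\mathcal E|\le1/n$ on $[-1,1]$. With $\lambda=n^{-1/2}$, the bound (16) is at most $Cn^{-1/2}\log^3n$.

### Step 3: Theorem 1 when $aR>1$

Take $\mathcal E=C_k/C_k(-1/a)$ from Lemma 7(b), with $k=\lceil\log(1/\lambda)/(2V)\rceil$. Since $\mathcal E(-1/a)=1$, the function $P$ is holomorphic on $|z|<R^2$. On $[-1,1]$ we have $|\mathcal E|\le2e^{-khV}$. On $|z|=R$ we have $|1+az|\ge aR-1$, so $\mathsf N(P)\le Cke^{k(1-h)V}$.

As $e^{-2kV}\asymp\lambda$, the bound (16) is at most $C\big(k^2\lambda^h+(n\lambda)^{-1}\big)$. With $\lambda=n^{-1/(1+h)}$, this is at most $Cn^{-h/(1+h)}\log^2n$. ∎

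### Step 4: Theorem 3(i)

Let $T_{2k+1}$ be the Chebyshev polynomial of degree $2k+1$. With $s^2=(1+t)/2$, put

$$
\mathcal E(t)=\frac{(-1)^k\,T_{2k+1}(s)}{(2k+1)\,s}.
$$

This is a polynomial of degree $k$ in $t$, and $\mathcal E(-1)=1$. On $[-1,1]$ it satisfies $|\mathcal E|\le1$ and $(1+t)\mathcal E(t)^2\le2/(2k+1)^2$.

By (3), $|P|\le2(4R+1)^k$ on $|z|=2R$. Cauchy's estimate then gives $\mathsf N(P)\le C(4R+1)^k$. Take $k=\lfloor\log n/(8\log(4R+1))\rfloor$ and $\lambda=n^{-1/2}$. The bound (16) is at most $C\big((\log n)^{-2}+n^{-1/4}\big)$, which is $O((\log n)^{-2})$. ∎
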